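# Nearly Tight Precision–Dimension Bounds for Top-$k$ Retrieval with Product-Pooling Query Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension $2k$ suffices to retrieve every subset of at most $k$ out of $m$ elements when each query vector is chosen freely. We ask what is needed when the query is computed from the embeddings of its answers. With unlimited precision nothing is lost: one exponential layer applied to the sum of the answers attains dimension $2k$. We then impose precision $p$, meaning that all vectors lie in the unit ball and all score gaps are at least $2^{-p}$.

Our main result concerns product-pooling networks of unrestricted width, which are exactly the symmetric encoders that are affine in each answer. For $m\ge k^6$ and $p\ge\log_2(2k)$, their minimal dimension is $k+(k/p)^2$ up to factors polylogarithmic in $m$. Up to the same factors, $\sqrt k$ bits are therefore necessary and sufficient for near-linear dimension.

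For $m\ge k^6$ and $p=k^{o(1)}$, the lower bound also forces width $k^{2-o(1)}$ on several one-layer encoders. These include standard smooth activations and attention pooling with bounded weights, and arbitrary coordinatewise pooling of coarsely quantized features.

## 1 Introduction

An embedding-based retrieval system stores a vector $x_u\in\mathbb R^d$ for each of $m$ elements. A query with answer set $S$ receives a vector $w_S$, and retrieval succeeds when the elements of $S$ have the highest scores $\langle x_u,w_S\rangle$. In practice $w_S$ is produced by an encoder and stored with finitely many bits. This paper studies the following question.

> If the query must be **computed from its answers**, and the scores must be separated at **$p$ bits of precision**, how many dimensions are needed to retrieve every set of at most $k$ elements?

The question comes from Wang et al. [2026], who responded to the capacity limits reported by Weller et al. [2025]. They showed that the Minimal Embeddable Dimension (MED) with free queries is $\Theta(k)$. When the query is the centroid of its answers, they obtained the upper bound MED-C $=O(k^2\log m)$. They suggested that neural set encoders [Zaheer et al., 2017] lie between these two settings, and called the resulting dimension MED-N. Three issues remained:

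1. How can a function predict the optimal queries?
2. Is the additional factor $k$ in MED-C necessary?
3. What survives at finite precision?

Later work treats the two ends of this range. With free queries, Bangachev et al. [2026] proved that dimension $\Theta(k\log(m/k))$ is necessary and sufficient for the optimal order of score gap, $k^{-1/2}$. For linear readouts of a sum of $k$ feature vectors, Garg et al. [2026] proved a nearly quadratic lower bound. A similar bound for Boolean OR is classical in group testing [D'yachkov & Rykov, 1982]. On the learning side, Wikum et al. [2026] showed that query encoders can be hard to learn from statistical queries. These results do not say how much a nonlinear pooled encoder can gain over the centroid.

**Table 1:** Main bounds, for $m\ge k^6$ and $C\log m\le p\le k/27$. Here $G=(k/p)^2\log m/\log(k/p)$. The encoder classes are defined in Section 2. Entries marked † were known.

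| Encoder | Precision | Quantity | Lower bound | Upper bound |
|---|---|---|---|---|
| Centroid | unlimited | dimension | $\Omega(k^2\log m/\log k)$ | $O(k^2\log m)$ † |
| exp, tanh, sigmoid or softplus layer | unlimited | dimension | $2k$ † | $2k$ |
| **Product pooling, any width** | $p$ | dimension | $\Omega(G+k)$ | $O((k/p)^2\log m+k\log^2m)$ |
| exp layer | $p$ | width | $\Omega(G)$ | $O(k^2\log^2m/p)$ |
| $O(\log m)$-bounded tanh, sigmoid or softplus layer | $p$ | width | $\Omega(G/(p\log m))$ | $O(k^2\log^2m/p)$ |

**Main contribution.** We determine the trade-off between dimension and precision for product pooling, up to logarithmic factors (Theorem 3.4). This class contains both the centroid and the squared-polynomial queries of the cyclic polytope. Until the dimension is nearly linear in $k$, **product pooling at precision $p$ needs about the dimension that the centroid needs for $k/p$ answers.**

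The lower bound shows that many other elements can jointly imitate an absent one, up to an exponentially small error. The upper bound combines a hashed polynomial index with a correction for the few elements that the index misses.

**Further contributions.** The lower bound uses only a rank condition, so it applies to other encoders as well (Theorem 4.3). We also give a closed-form encoder that attains dimension $2k$ (Theorem 4.1), and narrow encoders that trade precision for width (Theorem 4.2). The technique further determines MED-C up to a factor $\log k$, for $k\ge4$ and $m\ge k^6$ (Corollary 3.5).

Section 2 gives the definitions. Section 3 treats product pooling and Section 4 treats one-layer encoders. Section 5 lists limitations and open problems. The longer proofs are in the appendix.

## 2 Minimal Embeddable Dimension at Finite Precision

The universe is $[m]=\{1,\dots,m\}$, and $\mathcal C_k$ is the family of its nonempty subsets of size at most $k$. We always assume $k\ge2$ and $m\ge2k+1$. Logarithms are in base 2 unless written $\ln$. The letters $c,C$ denote positive absolute constants, which may differ between statements. The notation $\widetilde\Theta$ hides factors polylogarithmic in $m$.

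### 2.1 Precision

**Definition 2.1.** A *system* in $\mathbb R^d$ consists of vectors $x_u$ for $u\in[m]$ and $w_S$ for $S\in\mathcal C_k$. Its *gaps* are the numbers $\langle x_i-x_j,w_S\rangle$ with $i\in S$ and $j\notin S$. The system is *perfect* if all gaps are positive. It has *precision $p$* if all its vectors lie in the unit ball and all gaps are at least $2^{-p}$.

This is the robust setting of Wang et al. [2026], with the gap measured in bits. A system of precision $p$ stays perfect when its coordinates are rounded to $p+O(\log d)$ bits in fixed point.

*Remark 2.2.* All queries share one scale in this definition. Suppose instead that an encoder's outputs are normalized before scoring and then have gap $\varepsilon$. If their original norms differ by a factor of at most $\Gamma$, dividing by the largest norm gives precision $\log(\Gamma/\varepsilon)$.

The following bound is standard.

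**Proposition 2.3.** *Every perfect system has $d\ge2k$.*

*Proof.* If $d<2k$, any $d+2\le2k+1$ elements have a Radon partition. Its smaller part belongs to $\mathcal C_k$ and cannot be strictly separated from the other part. $\square$

### 2.2 Product pooling

**Definition 2.4 (MED-P).** A *product-pooling encoder* has the form
$$w_S=\sum_{a=1}^N v_a\prod_{u\in S}\ell_a(x_u),\tag{1}$$
where $v_a\in\mathbb R^d$, each $\ell_a:\mathbb R^d\to\mathbb R$ is affine, and the width $N$ is arbitrary. MED-P$(m,k,p)$ is the least $d$ for which some system with such an encoder has precision $p$.

**Proposition 2.5.** *An encoder has the form (1) if and only if, for each $1\le n\le k$, its output on sets of size $n$ is a symmetric function of the $n$ answer vectors that is affine in each of them.*

*Proof.* One direction is immediate. For the other, append a coordinate 1 to every vector. Each output coordinate on sets of size $n$ is then a symmetric tensor of order $n$. Such tensors are spanned by the powers $\ell^{\otimes n}$, which gives (1) for that size.

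Replacing $\ell$ by $\lambda\ell$ multiplies a term by $\lambda^{|S|}$. A suitable linear combination over $\lambda=1,\dots,k$ therefore keeps size $n$ and cancels all other sizes. Summing over $n$ completes the proof. $\square$

In particular, the centroid is a product-pooling encoder.

### 2.3 One-layer encoders

Below, the features $y_{ua}\in\mathbb R$ may depend on the element $u$ in any way. We consider three kinds of encoder of *width* $N$.

**$\sigma$-layer.** This is sum pooling followed by one hidden layer:
$$w_S=b+\sum_{a=1}^Nv_a\,\sigma\Big(\beta_a+\sum_{u\in S}y_{ua}\Big).$$

**Attention pooling.** The encoder is
$$w_S=\sum_a\frac{\sum_{u\in S}e^{y_{ua}}v_{ua}}{\sum_{u\in S}e^{y_{ua}}}.$$
The values $v_{ua}$ of head $a$ lie in a subspace of dimension $N_a\ge1$, and $\sum_aN_a=N$.

**$q$-level pooling.** Here $w_S=\sum_{a=1}^NF_a(\{y_{ua}:u\in S\})$, where $F_a$ is any vector-valued function of the multiset. For each $a$, the feature $y_{ua}$ takes at most $q$ values. This covers ReLU layers, max pooling and median pooling on quantized features.

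Let $B\ge1$. At precision $p$, a $\sigma$-layer is *$B$-bounded* if $|y_{ua}|\le B$ and $\sum_a\|v_a\|\le2^p$. For attention pooling, the second condition becomes $\sum_a\max_u\|v_{ua}\|\le2^p$. Biases are unrestricted.

### 2.4 Element rank

Our finite-precision lower bounds all go through one quantity.

**Definition 2.6.** Put $\eta=2^{-p}/(8k)$. A system of precision $p$ has *element rank* at most $r$ if there is a linear space $\mathcal U$ of functions on $[m]$ such that:

- $\mathcal U$ contains the constants and has dimension at most $r$.
- For every $j$ and every set $T$ of size $k-1$, the function $u\mapsto\langle x_j,w_{T\cup\{u\}}\rangle$ on $[m]\setminus T$ is uniformly within $\eta$ of a member of $\mathcal U$.

A product-pooling system has element rank at most $d+1$, whatever its width. Indeed, we can take $\mathcal U$ to be the affine functions of $x_u$.

## 3 Nearly Tight Bounds for MED-P and Discussions

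### 3.1 Lower bound

Fix a space $\mathcal U$ and a number $s$. We say that a set $P\subseteq[m]$ *imitates* an element $i$ if there are reals $(\alpha_u)_{u\in P}$ with
$$\sum_{u\in P}|\alpha_u|\le s\qquad\text{and}\qquad h(i)=\sum_{u\in P}\alpha_uh(u)\quad\text{for all }h\in\mathcal U.$$

**Lemma 3.1.** *Let $m\ge k^6$ and $3\le s\le k$. Suppose that $\mathcal U$ contains the constants and has dimension at most $cs^2\log m/\log s$. Then there are elements $i\ne j$ and disjoint sets $P_1,\dots,P_k\subseteq[m]\setminus\{i,j\}$ such that every $P_l$ imitates both $i$ and $j$.*

*Proof sketch.* An element that is hard to imitate yields a function in $\mathcal U$ with a spike at that element. Many such functions form a perturbed identity matrix, which has high rank by a theorem of Alon [2003]. The full proof is in Appendix A.1.

**Theorem 3.2.** *Let $m\ge k^6$ and $1\le p\le k/27$. Every system of precision $p$ has element rank at least*
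$$c\,\Big(\frac kp\Big)^2\frac{\log m}{\log(k/p)}.$$

*Proof.* Put $\gamma=2^{-p}$, $s=k/(9p)$ and $n=\lfloor k/2\rfloor$. Then $3\le s\le k$ and $n/s\ge3p\ge p+2$. Suppose the bound fails, and take $i,j,P_1,\dots,P_k$ from Lemma 3.1.

Let $f(S)=\langle x_i-x_j,w_S\rangle$, so that $|f|\le2$. We have $f\ge\gamma$ on sets that contain $i$ but not $j$, and $f\le-\gamma$ on sets that contain $j$ but not $i$.

*Step 1: from imitation to a mixture.* Give $P_l$ the target $\tau_l=i$ for $l\le n$ and $\tau_l=j$ for $l>n$. Let $\alpha$ be the coefficients with which $P_l$ imitates $\tau_l$. They sum to 1 because $\mathcal U$ contains the constants. Hence the positive part $\alpha^+$ has some mass $\nu\in[1,s]$, and the negative part $\alpha^-$ has mass $\nu-1$.

Define probability distributions $\pi_l=\alpha^+/\nu$ and $\rho_l=\alpha^-/(\nu-1)$ on $P_l$, taking $\rho_l=\pi_l$ if $\nu=1$. With $\theta_l=1-1/\nu\le1-1/s$, we obtain
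$$\mathbb E_{\pi_l}h=(1-\theta_l)\,h(\tau_l)+\theta_l\,\mathbb E_{\rho_l}h\qquad\text{for all }h\in\mathcal U.\tag{2}$$
As far as $\mathcal U$ can tell, a draw from $\pi_l$ equals the target with probability at least $1/s$.

*Step 2: a hybrid argument.* For $0\le l\le n$, let $A_l$ be the mean of $f(\{u_1,\dots,u_k\})$, where the $u_a$ are independent, $u_a\sim\rho_a$ for $a\le l$, and $u_a\sim\pi_a$ for $a>l$. These elements are distinct because the sets $P_a$ are disjoint.

For $1\le l\le n$, fix all of them except $u_l$. As a function of $u_l$, the value of $f$ is within $2\eta$ of a member of $\mathcal U$. Substituting $u_l=i$ gives a set that contains $i$ but not $j$. Applying (2) and averaging over the other elements gives
$$A_{l-1}\ge(1-\theta_l)\gamma+\theta_lA_l-4\eta .$$
We iterate this inequality and use $A_n-\gamma\ge-3$:
$$A_0\ge\gamma-3e^{-n/s}-4n\eta\ge\gamma-\tfrac37\gamma-\tfrac14\gamma>0.$$

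Now start from the same $A_0$ and use $P_{n+1},\dots,P_{2n}$, whose target is $j$. The same calculation for $-f$ gives $A_0<0$, a contradiction. $\square$

The decomposition (2) is similar in spirit to the clone argument of Feldman et al. [2021] for privacy amplification. Here the clones come from low rank.

### 3.2 Upper bound

**Theorem 3.3.** *For $p\ge C\log m$,*
$$\mathrm{MED\text{-}P}(m,k,p)=O\big((k/p)^2\log m+k\log^2m\big).$$

*Proof sketch.* Hash the elements $O(\log m)$ times into $O(k/R)$ buckets, where $R$ is of order $\min\{p,k\}$. A bucket with at most $R$ answers is handled by squared polynomials of degree $2R$. This decides every element except those whose buckets are all overloaded.

For these remaining elements, take unit vectors $\varphi_u$ with pairwise inner products $O(R/k)$. The product $\prod_{u\in S}(1-2\langle\varphi_j,\varphi_u\rangle)$ is negative exactly when $j\in S$, and its magnitude is $2^{\pm O(R)}$. A query vector can reproduce such products on any short list of elements $j$.

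The difficulty is that the encoder must be affine in each answer, so one answer cannot both select the list and enter the product. We therefore split the answers at random. Some vote for their buckets, and the others enter the product. Overloaded buckets have so many voters that the list misses a given remaining element with probability only $2^{-\Omega(R)}$. The encoder outputs the expectation over the split. The full proof is in Appendix A.2.

Combining the two bounds gives the main result.

**Theorem 3.4.** *For $m\ge k^6$ and $p\ge\log(2k)$,*
$$\mathrm{MED\text{-}P}(m,k,p)=\widetilde\Theta\big(k+k^2/p^2\big).$$

*Proof.* Proposition 2.3 gives $d\ge2k$, which is a sufficient lower bound when $p>k/27$. For smaller $p$, also apply Theorem 3.2 with element rank at most $d+1$.

Theorem 3.3 gives the upper bound when $p\ge C\log m$. For smaller $p$, use the centroid of unit vectors whose pairwise inner products are at most $1/(4k)$ in absolute value. Random sign vectors provide these in dimension $O(k^2\log m)$, and all gaps are at least $1/(2k)$. $\square$

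### 3.3 The centroid setting

For the centroid, Lemma 3.1 applies without any assumption on precision. The following is the top-$k$ counterpart of the linear lower bound of Garg et al. [2026].

**Corollary 3.5.** *For $k\ge4$ and $m\ge k^6$, MED-C is $\Omega(k^2\log m/\log k)$ under inner product, cosine similarity and Euclidean distance.*

*Proof.* Suppose not. Apply Lemma 3.1 with $s=k-1$ to the affine functions of $x_u$. On sets of size $k$, the sign of $\sum_{u\in S}h(u)$ decides whether $i$ outranks $j$. For the three scores, $h(u)$ is respectively
$$\langle x_i-x_j,x_u\rangle,\qquad\Big\langle \frac{x_i}{\|x_i\|}-\frac{x_j}{\|x_j\|},x_u\Big\rangle,\qquad2\langle x_i-x_j,x_u\rangle-\|x_i\|^2+\|x_j\|^2 .$$

Let $\Delta_l=\max_{P_l}h-\min_{P_l}h$. The difference of the two imitating coefficient vectors on $P_l$ has sum 0 and $\ell_1$ norm at most $2s$. Hence $h(i)-h(j)\le s\Delta_l$, and averaging gives $h(i)-h(j)\le\sum_{l<k}\Delta_l$.

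Let $T$ contain a minimizer of $h$ from each of $P_1,\dots,P_{k-1}$, and let $T'$ contain a maximizer from each. Then $\sum_{T\cup\{i\}}h\le\sum_{T'\cup\{j\}}h$. Perfect retrieval requires the left side to be positive and the right side to be negative. $\square$

### 3.4 Discussion

**How tight are the bounds?** For $m\ge k^6$ and $C\log m\le p\le\sqrt{k/\log m}$, Theorems 3.2 and 3.3 differ by a factor $O(\log k)$. This is the familiar gap between Alon's theorem and the random construction of nearly orthogonal vectors.

**Can the $\Theta(k)$ bound be observed?** With product pooling it requires about $\sqrt k$ bits, even if the network is arbitrarily wide and perfectly trained. Free queries reach dimension $O(k\log m)$ with $O(\log k)$ bits. The difference is a cost of computing the query within this class.

## 4 Bounds for One-Layer Encoders and Implications

The network in Theorem 3.3 may be very wide, and its parameters encode the whole corpus. We now turn to encoders whose width is counted.

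### 4.1 Upper bounds

The first construction uses the squared polynomial behind the cyclic-polytope bound [Alon et al., 1985; Wang et al., 2026]. As in set reconciliation [Minsky et al., 2003], we represent this polynomial by its values at fixed points. The logarithms of those values are additive over the answers.

**Theorem 4.1.** *For all $m$ and $k$, there are $x_1,\dots,x_m,b\in\mathbb R^{2k}$ and a $2k\times2k$ matrix $V$ such that*
$$w_S=b+V\exp\Big(\sum_{u\in S}x_u\Big)$$
*gives a perfect system, where $\exp$ acts coordinatewise. A sigmoid, tanh or softplus layer of width $2k$ also suffices. No bound on precision is imposed.*

*Proof.* Let $t_u=u/m$ and $Q_S(z)=\prod_{u\in S}(1-zt_u)^2$. The polynomial
$$t^{2k}Q_S(1/t)=t^{2k-2|S|}\prod_{u\in S}(t-t_u)^2$$
vanishes at $t_j$ for $j\in S$ and is positive at every other $t_j$. Let $g_S$ be minus its vector of nonconstant coefficients, and let $\xi_u=(t_u,\dots,t_u^{2k})$. The vectors $\xi_u$ and $g_S$ form a perfect system.

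For small $\varepsilon>0$, set $x_{ua}=2\ln(1-\varepsilon at_u)$ for $a=1,\dots,2k$. The exponential layer outputs the values $Q_S(\varepsilon a)$. Since $Q_S(0)=1$ and $\deg Q_S\le2k$, interpolation expresses $g_S$ as a fixed affine function of these values.

Taylor expansion gives $x_u=M\xi_u+O(\varepsilon^{2k+1})$, where $M_{an}=-2(\varepsilon a)^n/n$. This is a rescaled Vandermonde matrix with $\|M^{-1}\|=O(\varepsilon^{-2k})$. The implied constants here depend on $k$. Put $w_S=M^{-\top}g_S$. Then $\langle x_u,w_S\rangle\to\langle\xi_u,g_S\rangle$ as $\varepsilon\to0$, so the system is perfect for small $\varepsilon$.

For the sigmoid and softplus, $e^\beta\sigma(z-\beta)\to e^z$ as $\beta\to\infty$. Finally, $\tanh(z/2)=2\,\mathrm{sigmoid}(z)-1$. $\square$

By Proposition 2.3, this dimension is optimal. Hashing gives a version at limited precision.

**Theorem 4.2.** *Let $C\log m\le p\le k\log m$, and let $\sigma$ be exp, sigmoid, tanh or softplus. There is a system of precision $p$ whose encoder is an $O(\log m)$-bounded $\sigma$-layer of width $N=O(k^2\log^2m/p)$. Its dimension is $2N$, and the features $y_{ua}$ are linear in $x_u$.*

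The proof is in Appendix A.3.

### 4.2 Lower bounds

**Theorem 4.3.** *Let $m\ge k^6$ and $1\le p\le k/27$, and put $G=(k/p)^2\log m/\log(k/p)$. In a system of precision $p$, the width $N$ satisfies:*

1. *$N\ge cG$ for an exp or sine layer with arbitrary weights.*
2. *$N\ge cG/q$ for $q$-level pooling.*
3. *$N\ge cG/\big(B(p+\log(kB))\big)$ for a $B$-bounded tanh, sigmoid, softplus, GELU or SiLU layer, and for $B$-bounded attention pooling with any number of heads.*

*Proof sketch.* In each case, the dependence of one unit on one answer lies in, or close to, a small space of functions. This bounds the element rank, and Theorem 3.2 applies. The full proof is in Appendix A.4.

### 4.3 Practical implication

Suppose that $m\ge k^6$ and that $\log m$, $p$, $q$ and $B$ are all $k^{o(1)}$. Every encoder in Theorem 4.3 then needs width $k^{2-o(1)}$, which the plain centroid already attains. Free queries need only dimension $k^{1+o(1)}$.

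A failure of such an encoder therefore need not be a failure of learning. Good query vectors may exist even though no choice of weights produces them. For the four activations of Theorem 4.2, precision is what removes this obstacle: $p=k^\epsilon$ with $0<\epsilon\le1$ allows width $k^{2-\epsilon+o(1)}$.

These statements are asymptotic and concern the worst query. They do not predict average recall on a benchmark.

## 5 Conclusion and Future Work

For product-pooling encoders on large universes, the quadratic centroid bound and the linear cyclic-polytope bound are the two ends of one trade-off, $d=\widetilde\Theta(k+k^2/p^2)$. A single nonlinear layer reaches the linear end exactly when precision is unlimited.

Three questions remain open.

- For the width of an exponential layer, our bounds are about $k^2/p^2$ and $k^2/p$. We do not close this gap.
- Theorem 4.3 does not cover ReLU layers on unquantized features, self-attention, or networks with two nonlinear layers.
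- Our precision is absolute. The finite-precision lower bounds say nothing about normalized queries whose original norms have unlimited range.

## 6 Ethics Statement

This work is mathematical and uses no data or human subjects.

## 7 Reproducibility Statement

We report no experiments. All proofs appear above or in the appendix. They use textbook facts and two published theorems, which are stated where they are needed.

# Supplementary Material

## A Additional Proofs

### A.1 Proof of Lemma 3.1

We combine Turán's theorem with the following result, as Garg et al. [2026] do for linear readouts.

**Theorem (Alon [2003], Theorem 9.3).** *There is $c_A>0$ with the following property. If a real $n\times n$ matrix has diagonal entries 1 and off-diagonal entries of absolute value at most $\epsilon$, where $n^{-1/2}\le\epsilon<1/2$, then its rank is at least $c_A\log n/(\epsilon^2\log(1/\epsilon))$.*

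Let $r=\dim\mathcal U\ge1$. We take $c<\min\{1,c_A/3\}$, so that $r\le k^2\log m$. We may assume that $m$ exceeds any fixed constant, since for bounded $m$ a small enough $c$ makes the hypothesis impossible.

Put $t=2kr$. Call $i$ *common* if $[m]\setminus(Z\cup\{i\})$ imitates $i$ for every set $Z$ of at most $t$ elements.

Suppose $i$ is not common, with witness $Z_i$. Then evaluation at $i$, as a functional on $\mathcal U$, lies outside $s$ times the symmetric convex hull of the evaluations at elements outside $Z_i\cup\{i\}$. Separation gives $h_i\in\mathcal U$ with
$$h_i(i)=1,\qquad|h_i(u)|\le1/s\quad\text{for }u\notin Z_i\cup\{i\}.$$

Assume that at most one element is common. Form a graph on the elements that are not common by joining each $i$ to the members of $Z_i$. Its average degree is at most $2t$, and $2t+1\le5k^3\log m\le5\sqrt m\log m$. Turán's theorem gives an independent set $I$ with
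$$|I|\ge\frac{m-1}{2t+1}\ge m^{1/3}\ge s^2 .$$
The matrix $(h_i(u))_{i,u\in I}$ has rank at most $r$. Alon's theorem with $\epsilon=1/s$ gives $r\ge(c_A/3)s^2\log m/\log s$, a contradiction. So there are two common elements $i$ and $j$.

Whenever a set imitates an element, so does a subset of size at most $r$. To see this, take a basic optimal solution of the linear program that minimizes $\|\alpha\|_1$ subject to the $r$ equations.

Choose $2k$ such subsets in turn, alternately for $i$ and for $j$, each avoiding $\{i,j\}$ and the earlier subsets. Besides the element being imitated, at most $(2k-1)r+1\le t$ elements are excluded at each step, so every choice is possible. Merging consecutive pairs of subsets gives $P_1,\dots,P_k$. $\square$

### A.2 Proof of Theorem 3.3

Let $R\le k$ be a positive integer such that either $R=k$ or $R\ge C_0\log m$, where $C_0$ is a large absolute constant. We construct a system of dimension $O((k/R)^2\log m+k\log^2m)$ and precision $O(R+\log m)$. The theorem follows by taking $R=\min\{k,\lfloor p/C_1\rfloor\}$ for a large constant $C_1$, and then taking $C$ large. Set
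$$D=\lceil2\log m\rceil,\qquad J=\lceil256k/R\rceil\le257k/R,\qquad\mu=R/(2000k).$$

**Three ingredients.**

(I) There are $D$ partitions of $[m]$, called *rows*, each into $J$ labelled and possibly empty *buckets*, with the following property. For every set $H$ of at most $DJ/64$ buckets, fewer than $3J$ elements have at least $D/2$ of their buckets in $H$.

This is a standard list-recovery property; compare Indyk et al. [2010]. To obtain it, assign all buckets independently and uniformly. For fixed $H$, an element has on average at most $D/64$ buckets in $H$. By the Chernoff bound, it has at least $D/2$ with probability at most $(e/32)^{D/2}\le2^{-D}$. The property therefore fails with probability at most $2^{DJ}m^{3J}2^{-3JD}\le2^{-DJ/2}<1$.

(II) There are $t_u\in[0,1]^D$ such that, for all $u\ne v$,
$$\prod_{\lambda=1}^D(t_{u\lambda}-t_{v\lambda})^2\ge2^{-12D}.$$
Choose the coordinates independently and uniformly. Since $\mathbb E|t_{u\lambda}-t_{v\lambda}|^{-1/2}=8/3$, Markov's inequality shows that a given pair fails with probability at most $3^{-D}\le m^{-2}$.

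(III) There are unit vectors $\varphi_u$ in dimension $O(\mu^{-2}\log m)$ with $|\langle\varphi_u,\varphi_v\rangle|\le\mu$ for $u\ne v$. Normalized random sign vectors work, by Hoeffding's inequality.

If $|\Lambda|<3J$, then $|\Lambda|\mu<1/2$, so the Gram matrix of $(\varphi_l)_{l\in\Lambda}$ has all eigenvalues at least $1/2$. Its dual basis $(\psi^\Lambda_l)_{l\in\Lambda}$ therefore satisfies $\|\psi_l^\Lambda\|\le\sqrt2$ and $\langle\varphi_j,\psi_l^\Lambda\rangle=\mathbf 1[j=l]$ for $j,l\in\Lambda$.

**Element vectors.** The first part of $x_u$ has one block for each bucket $b$ and each $\lambda\in[D]$. That block equals
$$\mathbf 1_b(u)\,(1,t_{u\lambda},\dots,t_{u\lambda}^{2R}),$$
where $\mathbf 1_b$ is the indicator of $b$. The second part of $x_u$ is $\varphi_u$. The total dimension is $D^2J(2R+1)+O(\mu^{-2}\log m)$, as claimed.

**First part of the query.** Call a bucket $b$ *light* if $|S\cap b|\le R$. Call an element *hidden* if none of its buckets is light. Put $\delta=2^{-12R-1}$. If $b$ is light, block $(b,\lambda)$ of the query is the coefficient vector of the polynomial
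$$\frac1D\Big(\delta-\prod_{u\in S\cap b}(t-t_{u\lambda})^2\Big)$$
in the variable $t$. Otherwise the block is zero.

A light bucket containing $j$ contributes exactly $\delta$ to the score of $j$ if $j\in S$. If $j\notin S$, the AM–GM inequality and (II) give
$$\frac1D\sum_\lambda\prod_{u\in S\cap b}(t_{j\lambda}-t_{u\lambda})^2\ge2^{-12|S\cap b|}\ge2\delta,$$
so the bucket contributes at most $-\delta$.

Thus the first part gives score 0 to hidden elements. It gives at least $\delta$ to all other answers, and at most $-\delta$ to all other non-answers.

**Second part of the query.** Each $u\in S$ independently chooses a role. With probability $1/2$ it is a *checker*. Otherwise it picks a uniform row and *votes* for its own bucket in that row.

Flag the buckets that receive at least $R/(4D)$ votes. Let $\Lambda$ be the set of elements with at least $D/2$ flagged buckets. At most $4kD/R\le DJ/64$ buckets are flagged, so $|\Lambda|<3J$ by (I). Define
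$$\Pi_l=\prod_{\text{checkers }u}\big(1-4\langle\varphi_l,\varphi_u\rangle\big)\quad(l\in[m]),\qquad Y=-\sum_{l\in\Lambda}\Pi_l\,\psi_l^\Lambda .$$
We have $|\Pi_l|\le3(1+4\mu)^k\le3e^{R/500}$.Hence both $|\Pi_l|$ and $\|Y\|$ are at most $M:=13Je^{R/500}$. The second part of the query is $\frac{\delta}{2M}\mathbb EY$. It changes each score by at most $\delta/2$, so elements that are not hidden keep the correct sign.

**Hidden elements.** Let $j$ be hidden. This is possible only if $R<k$, so $R\ge C_0\log m$.

Fix a set $I$ of more than $D/2$ rows. The number of votes for the buckets of $j$ in these rows is a sum of independent indicators, one for each answer. Its mean is at least $\nu:=|I|R/(2D)\ge R/4$. If none of these buckets is flagged, the sum is below $\nu/2$. By the Chernoff bound, this has probability at most $e^{-\nu/8}\le e^{-R/32}$. A union bound over $I$ gives
$$\Pr(j\notin\Lambda)\le2^De^{-R/32}.$$

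On the event $j\in\Lambda$ we have $\langle\varphi_j,Y\rangle=-\Pi_j$. Therefore
$$\big|\langle\varphi_j,\mathbb EY\rangle+\mathbb E\Pi_j\big|\le2M\cdot2^De^{-R/32}\le\tfrac12e^{-R/500}.$$
The last inequality holds for large $C_0$, because $52J2^D\le m^{O(1)}$ and $1/32>2/500$.

By independence,
$$\mathbb E\Pi_j=\prod_{u\in S}\big(1-2\langle\varphi_j,\varphi_u\rangle\big).$$
The factor with $u=j$, if present, equals $-1$. Every other factor is at least $1-2\mu\ge e^{-4\mu}$. So this product is negative exactly when $j\in S$, and its magnitude is at least $e^{-R/500}$.

Altogether, every answer has a positive score and every other element has a negative score. All scores have magnitude at least $\delta e^{-R/500}/(4M)$.

**The encoder is product pooling.** Block $(b,\lambda)$ of the first part is the coefficient vector of
$$\frac1D\sum_{\substack{A\subseteq S\\|A|\le R}}\ \prod_{u\in S\setminus A}\big(1-\mathbf 1_b(u)\big)\Big[\delta\prod_{u\in A}\mathbf 1_b(u)-\prod_{u\in A}\mathbf 1_b(u)(t-t_{u\lambda})^2\Big].$$
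Each term has one factor for each answer, and that factor is affine in $x_u$.

For the second part, expand $\mathbb EY$ as a sum over all maps $\omega$ from $S$ to the set consisting of the buckets and the symbol "checker". The list $\Lambda$ depends only on $\omega$. In the term indexed by $\omega$ and $l\in\Lambda$, a checker $u$ contributes the factor $\frac12(1-4\langle\varphi_l,\varphi_u\rangle)$, and a voter $u$ contributes $\mathbf 1_{\omega(u)}(u)/(2D)$. The vectors $\varphi_l$ and $\psi_l^\Lambda$ are fixed parameters, so each factor is again affine in $x_u$.

Both expressions are symmetric in the answers, so Proposition 2.5 applies.

**Precision.** We have $\|x_u\|^2\le1+D^2(2R+1)$ and $\|w_S\|\le DJ(1+4^R)+1$. Rescale each family by one common factor so that it lies in the unit ball. This preserves the form (1) and leaves all gaps at least $2^{-O(R+\log m)}$. $\square$

### A.3 Proof of Theorem 4.2

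For $1\le R\le k$, we construct a layer of width $O(k^2\log m/R)$ with precision $O(R\log m)$. Taking $R=\lfloor p/(C_1\log m)\rfloor$ for a large constant $C_1$ proves the theorem.

**Buckets.** Use $D=J\lceil6\log m\rceil$ independent random rows, each with $J=\lceil2k/R\rceil$ buckets. By the Chernoff bound, two given elements share more than $2D/J$ buckets with probability at most $e^{-D/(3J)}\le m^{-2}$. Fix an outcome in which no pair does.

For $j\notin S$, the sizes $|S\cap b|$ over the $D$ buckets of $j$ then sum to at most $2kD/J\le RD$. So some bucket of $j$ contains at most $R$ answers.

**Neurons.** Put $t_u=u/m$, $\kappa=(4\cdot2601^2Dm^2)^{-1}$ and $\delta=(\kappa/m^2)^R$. Let $z_l=2+l/(4R)$ for $0\le l\le4R$. There is one neuron for each pair $(b,l)$, so $N=DJ(4R+1)=O(k^2\log m/R)$.

The feature of $u$ at neuron $(b,l)$ is $\ln(\kappa(z_l-t_u)^2)$ if $u\in b$, and 0 otherwise. All features are nonpositive and have magnitude $O(\log m)$. With the exponential activation, the neuron outputs $Q_b(z_l)$, where
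$$Q_b(t)=\prod_{u\in S\cap b}\kappa(t-t_u)^2 .$$
The query is the vector of these outputs.

Let $L_l$ be the Lagrange polynomials for the nodes $z_l$. With $n=4R$, every $t\in[0,1]$ satisfies
$$\sum_l|L_l(t)|\le\sum_l\frac{(3n)^n}{l!\,(n-l)!}=\frac{(6n)^n}{n!}\le17^{4R}.$$
Coordinate $(b,l)$ of $x_j$ is $-\mathbf 1_b(j)L_l(t_j)$.

**Scores.** Let $b$ be a bucket of $j$. If $|S\cap b|\le2R$, interpolation is exact, and $b$ contributes $-Q_b(t_j)\le0$ to the score of $j$. This contribution is zero if $j\in S$. It is at most $-\delta$ if $j\notin S$ and $|S\cap b|\le R$.

If $|S\cap b|>2R$, the contribution has magnitude at most $17^{4R}(9\kappa)^{2R}=(2601\kappa)^{2R}$. All such buckets of $j$ together contribute at most $D(2601\kappa)^{2R}\le\delta/4$ in magnitude.

Thus answers score at least $-\delta/4$, and all other elements score at most $-3\delta/4$.

**Other activations and scaling.** For the sigmoid and softplus, $|e^\beta\sigma(z-\beta)-e^z|\le e^{-\beta}$ whenever $z\le0\le\beta$. A suitable $\beta=O(R\log m)$ therefore keeps all gaps at least $\delta/4$. The tanh case follows from the sigmoid case as in Theorem 4.1.

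Append the $N$ features to $x_u$, and append $N$ zeros to each query. All vector norms, the sum of the output weight norms, and $1/\delta$ are at most $m^{O(R)}$. Rescaling to the unit ball gives an $O(\log m)$-bounded layer of precision $O(R\log m)$. $\square$

### A.4 Proof of Theorem 4.3

By Theorem 3.2, it suffices to bound the element rank. Fix $T$ and regard $w_{T\cup\{u\}}$ as a function of $u$.

**Case 1.** For the exponential, take $\mathcal U$ to be spanned by 1 and the functions $e^{y_{ua}}$. For the sine, use 1, $\sin y_{ua}$ and $\cos y_{ua}$. The element rank is at most $2N+1$.

**Case 2.** The $a$-th summand depends on $u$ only through $y_{ua}$. The indicators of the levels of all features therefore span a suitable space, of dimension at most $qN$.

**Case 3.** We use the following classical estimate.

**Theorem (Bernstein; see Trefethen [2013], Theorem 8.2).** *Let $g$ be analytic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then $g$ is approximated on $[-1,1]$ by a polynomial of degree $n$ with error at most $2M\varrho^{-n}/(\varrho-1)$.*

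Each of the five activations is analytic on the strip $|\mathrm{Im}\,z|\le1$, and its derivative is bounded there by an absolute constant $K$. For real $z$, apply the theorem to $g(y)=\sigma(z+By)-\sigma(z)$ with $\varrho=1+1/B$. The ellipse has semiminor axis at most $1/B$ and semimajor axis at most 2, so we may take $M=2KB$. The error is at most $4KB^2\,2^{-n/B}$, uniformly in $z$.

Hence some degree $n=O(B(p+\log(kB)))$ suffices to approximate every function $y\mapsto\sigma(z+y)$ on $[-B,B]$ within $\eta\,2^{-p-1}$.

For a $\sigma$-layer, let $\mathcal U$ be spanned by the functions $y_{ua}^l$ with $0\le l\le n$. Since $\sum_a\|v_a\|\le2^p$ and $\|x_j\|\le1$, each score is approximated within $\eta$. The element rank is at most $Nn+1$.

For attention pooling, let $\bar v_a$ be the output of head $a$ on $T$, and put $z_a=\ln\sum_{u\in T}e^{y_{ua}}$. The output of this head on $T\cup\{u\}$ is
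$$\bar v_a+\mathrm{sigmoid}(y_{ua}-z_a)\,(v_{ua}-\bar v_a).$$
Replacing each sigmoid by its polynomial approximation changes any score by at most $\eta$. The resulting score lies in the span of the functions $y_{ua}^l$ and their products with the $N_a$ coordinates of $v_{ua}$. The element rank is therefore at most $\sum_a(n+1)(N_a+1)\le2N(n+1)$. $\square$
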